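\documentclass[onecolumn,amsmath,amssymb,11pt,nofootinbib]{revtex4-1}
\usepackage{amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\av}[1]{\langle #1\rangle}

\begin{document}

\title{The cost of finding infected people in few rounds:\\
pooled testing at the dilution limit}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Pooling samples saves reagents, and testing the pools in a few parallel rounds saves time. The hypercube algorithm of Mutesa {\it et al.} does both, but its groups grow as the prevalence $p$ falls, whereas dilution limits a pool to some number $m$ of samples. We ask how far any algorithm can improve on it under this limit. We assume independent infections, exact tests and a large population, and tolerate mistakes amounting to a vanishing fraction of the number infected. We let $p\to0$ while the entropy of $m$ samples tends to a constant, $\beta$ bits. The best two-round search then uses $1+\beta$ tests per $m$ people on average. Three rounds do strictly better, and no fixed number of rounds matches a fully adaptive search. For $\beta<2$, the excess cost of the best $r$-round search is asymptotic to $K(\beta)/r^2$ at large $r$, with an explicit constant $K(\beta)$. At $\beta=2$ the constant drops by a factor of four, and for $\beta>2$ the excess decays exponentially. These large $r$ laws also hold when no mistakes are permitted.
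\end{abstract}
\maketitle

\section{Introduction}

A laboratory screening a population for an infectious disease is short of both tests and time. Combining samples into pools reduces the number of tests, especially when later pools are chosen in the light of earlier results. But each such choice costs a round of waiting, during which infected people remain undetected. How many tests must be given up for the sake of a fast answer?

Dorfman's two-round method~\cite{Dorfman} uses about $2\sqrt p$ tests per person at low prevalence $p$. Mutesa {\it et al.}~\cite{Mutesa} reduced this to about $e\,p\ln(1/p)$ while keeping the search largely parallel. They screen groups of $0.35/p$ people, arrange each positive group on a hypercube, and test its slices. If pools of any size are allowed, even the entropy bound can be reached in very few rounds~\cite{Review}. For example, when the number infected is a fractional power of the population size, one round reaches it with a small fraction of mistakes~\cite{SC}, and two rounds reach it with a high probability of no mistakes~\cite{COGHL}.

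Pools cannot be of any size, because a positive sample must survive dilution. Suppose at most $m$ samples may be combined. A search now has two tasks. It must place almost everyone in some pool, which takes one test per $m$ people. It must also collect
\begin{equation}
\beta=m\,h(p),\qquad h(p)=-p\log_2p-(1-p)\log_2(1-p),
\end{equation}
bits of information per $m$ people. The tasks are comparable when $\beta$ is of order one. This is the situation in Ref.~\cite{Mutesa}: its experiments support $m=100$, and the prevalence it quotes for England, $0.05$--$0.12\%$, gives $\beta\approx0.6$--$1.3$.

Earlier work on limited pools leaves the value of a round undetermined in this regime. Gandikota {\it et al.}~\cite{GGJZ} treat one round, with much smaller pools. Gebhard {\it et al.}~\cite{Gebhard} give an adaptive search which pays for the two tasks separately, at $1+\beta$ tests per $m$ people. Their lower bound, together with the entropy bound, is $\max(1,\beta)$. Closest to our work is that of Cs\'oka~\cite{Csoka}. He strengthened the entropy bound by counting the negative tests a search must produce. For a continuous stream of samples, he also proposed filling pools of suspicious samples with unexamined ones. We use both ideas. His bounds do not depend on the number of rounds.

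We prove lower bounds which do, and which apply to every pooling design. With two rounds the two costs must add, so screening and then slicing, as in Ref.~\cite{Mutesa}, is an optimal plan. With more rounds the same tests can serve both tasks, but never perfectly. Our main result, Theorem~\ref{many}, gives the loss for a large number of rounds, including its exact leading constant when $\beta\le2$.

\section{When two rounds are allowed}\label{two}

Each of $n$ people is infected independently with probability $p$. A pool contains at most $m$ people and tests positive exactly when one or more of them is infected. In each round a strategy tests any number of pools, which may overlap, chosen using the results of earlier rounds and possibly coin tosses. After the last round it classifies everyone. We write $T$ for the total number of tests and $\av{\cdot}$ for expectation.

Fix $\beta>0$, set $m=\lfloor\beta/h(p)\rfloor$, and let $p\to0$. With $\lambda=mp$ and $\ell=\log_2m$, we have
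\begin{equation}
\lambda\to0,\qquad \lambda\ell\to\beta. \label{scale}
\end{equation}
A {\it family} consists of a population size $n$ and a strategy for each small $p$. It is {\it reliable} if the expected number of misclassified people is $o(np)$. Its {\it cost} is $\limsup_{p\to0}m\av T/n$, the number of tests per $m$ people. Let $C_r(\beta)$ be the infimum of the costs of reliable families with at most $r$ rounds. Let $C_r^0(\beta)\ge C_r(\beta)$ be the same infimum for families which never make a mistake. Our lower bounds hold for every choice of $n$. Our constructions take $n$ sufficiently large in terms of $p$.

\begin{theorem}\label{few}
For every $\beta>0$, we have $C_1(\beta)=\infty$, $C_2(\beta)=1+\beta$, and
\begin{equation}
C_3(\beta)\le 1+\beta-\frac{(3\log_23-4)\,\beta}{3\log_23+2\beta}<C_2(\beta). \label{three}
\end{equation}
\end{theorem}

To attain $1+\beta$, test disjoint groups of $m$ people. Place each positive group on a hypercube of side two and dimension $\lceil\ell\rceil$, and test one slice in each direction. If the group has one infected member, the results are that person's coordinates. The expected number of tests per group is at most $1+\lambda\lceil\ell\rceil\to1+\beta$. Groups with several infected members cause $O(np\lambda)$ mistakes on average, so the family is reliable.

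The lower bounds are proved in Appendix~\ref{lower}. The reason for them is that a pool of unscreened people is almost always negative. A first-round test therefore yields almost no information, and a second-round test is informative only about people screened in the first.

\section{A worked example with three rounds}\label{example}

A third round allows slices to carry unscreened people, whom we call {\it passengers}. The ternary hypercube of Ref.~\cite{Mutesa} is well suited to this, and gives (\ref{three}).

In round one, screen a fraction $x$ of the population in groups of $m$. Place each positive group, or {\it host}, on $\mathbb Z_3^D$ with $D=\lceil\log_3m\rceil$. Fill one coset of the main diagonal at a time, so that no slice has more than $\lceil m/3\rceil$ members. In round two, test just two slices in each direction, adding to both the same set of $\lfloor2m/3\rfloor$ passengers. Every direction of every host has its own passengers.

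If the host has one infected member, at most one of the two slices contains that person. Hence both pools are positive exactly when a passenger is infected. In every other case we learn the infected member's coordinate and clear all the passengers. In round three, for each doubly positive direction, retest the two slices alone and search the passengers by binary slicing, as in Section~\ref{two}. A host with more than $\sqrt D$ such directions is abandoned instead, and it and its passengers are declared healthy.

In the limit there are $g=\beta x/\log_23$ directions per $m$ people. Choose $x$ so that $2g/3=1-x$. By the law of large numbers only $o(n)$ people are left untested, and we declare them healthy. There are $O(np\lambda)$ multiply infected hosts on average. Each causes $O(\ell\sqrt D)$ tests in round three and $O(\sqrt D)$ false positives. Both totals are negligible, since $\lambda\sqrt D\to0$. The cost is therefore
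\begin{equation}
x+2g+\beta(1-x)=1+\beta-\left(\log_23-\tfrac43\right)g,\qquad g=\frac{3\beta}{3\log_23+2\beta}.
\end{equation}
An infected person who is tested can be missed only if their host or their passenger set is multiply infected, or if at least $\sqrt D-1$ other passenger sets of that host contain an infection. By Markov's inequality this has probability $O(\lambda\sqrt D)$. The remaining false positives come one each from multiply infected passenger sets, of which there are $O(np\lambda)$ on average. The family is thus reliable, which proves (\ref{three}).

\section{When many rounds are allowed}\label{main}

A test which is negative with probability $q$ clears at most $qm$ people on average and yields $h(q)$ bits. The two tasks advance in step when $h(q)/q=\beta$. Since $h(q)/q$ decreases from $\infty$ to $0$ on $(0,1)$, we may define
\begin{equation}
\Phi(\beta)=\frac1q\quad\text{where}\quad\frac{h(q)}q=\beta,
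\qquad\quad
C_\infty(\beta)=\begin{cases}\Phi(\beta),&\beta\le2,\\ \beta,&\beta\ge2.\end{cases} \label{phi}
\end{equation}
The function $C_\infty$ is the low prevalence form of the lower bounds in Ref.~\cite{Csoka}. It applies however many rounds are used (see the end of Appendix~\ref{entropy}). With the same $q$, put
\begin{equation}
K(\beta)=8\pi^2\beta^2\Phi''(\beta)=\frac{8\pi^2(\beta q\ln2)^2}{(1-q)\,|\ln(1-q)|^3}. \label{K}
\end{equation}

\begin{theorem}\label{many}
Fix $\beta>0$. Then $C_r(\beta)>C_\infty(\beta)$ for every $r$, and as $r\to\infty$,
\begin{equation}
C_r(\beta)-C_\infty(\beta)=
\begin{cases}
\big(K(\beta)+o(1)\big)/r^2,&\beta<2,\\[2pt]
\big(\tfrac14K(2)+o(1)\big)/r^2,&\beta=2,\\[2pt]
e^{-\Theta(r)},&\beta>2,
\end{cases}
\end{equation}
where $\tfrac14K(2)=4\pi^2/\ln2$. The same statements hold for $C_r^0(\beta)$.
\end{theorem}

Note that $p\to0$ is taken first, at fixed $r$. We describe the mechanism here and give the proof in Appendices~\ref{functions}--\ref{batches}.

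The search treats the population in batches. The slices which locate the infected members of one batch carry the next batch as passengers. The first batch should be small, because nothing can carry it. For $\beta<2$ the last should also be small, because its slices carry nobody. In between, batches can grow or shrink only if $q$ departs from its ideal value, and the resulting loss is quadratic in the rate of growth. The total loss is thus proportional to the Fisher information of the profile of batch sizes. On an interval this is least for a $\sin^2$ profile, a fact familiar from minimax estimation~\cite{Bickel}. This is the source of $\pi^2/r^2$. At $\beta=2$, batches can shrink at no loss, so only the rising half of the profile is needed. For $\beta>2$ they can also grow geometrically at no loss.

One further effect fixes the constant. Just after screening, an infected person is typically hidden among about $m$ suspects. An informative slice of these suspects fills a fixed share of a pool and displaces passengers. One cheap extra round reduces the suspects to $o(m)$. Our search therefore spends two rounds per batch, which multiplies the loss by four. The most delicate part of the lower bound, Lemma~\ref{rounds}(d), shows that no design can profitably avoid this wait.

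\section{Speed has a price}

Take $\beta=1$, which for $m=100$ corresponds to a prevalence a little below $0.1\%$. With groups limited to $m$, the hypercube algorithm uses about $3\log_3m$ slices per positive group, so its cost is $1+3\beta/\log_23\approx2.89$. The best two-round cost is $2$. The best three-round cost lies between $1.63$ and $1.89$ (see Appendix~\ref{lower}). For large $r$ the best cost approaches $C_\infty\approx1.294$, with an excess of about $30.6/r^2$. Hence, in the low prevalence limit, the hypercube algorithm can be improved by a factor of about $1.45$ within two rounds and about $2.24$ with unlimited rounds, and by no more.

Mutesa {\it et al.} weigh tests against the growth of the epidemic during the search. Suppose, in that spirit, that each round multiplies the effective cost by $e^\gamma$. For $\beta<2$, Theorem~\ref{many} shows that $e^{\gamma r}C_r$ is least at $r\sim(2K/\gamma C_\infty)^{1/3}$ as $\gamma\to0$. The preferred number of rounds grows without bound as testing becomes faster, but only as a cube root.

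\section{Conclusions}

At the dilution limit, no fixed number of rounds is as efficient as a fully adaptive search. We have found the exact cost of two rounds and the law by which the cost of many rounds approaches its limit. The searches which attain these bounds are built from hypercube slices, with passengers added when there are more than two rounds.

We have not determined $C_r$ exactly for any fixed $r\ge3$, nor the rate of exponential decay for $\beta>2$. Our results concern the leading order as $p\to0$. The corrections in our constructions vanish slowly, so the savings attainable at $m=100$ would need a separate study, as would the effect of false test results.

\appendix

\section{What one test can achieve}\label{functions}

Define $\psi(\theta)=\theta\log_2(2^{1/\theta}-1)$ for $\theta>0$, and $\psi(0)=1$ by continuity. The maximum of $h(q)+cq$ over $0\le q\le1$ is $\log_2(1+2^c)$. Hence
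\begin{equation}
\theta\,h(q)+\psi(\theta)\,q\le1, \label{one}
\end{equation}
with equality at $q=1-2^{-1/\theta}$. One may read $\theta$ as a reward per bit and $\psi(\theta)$ as a reward per negative result, set so that no test earns more than it costs.

Let $q$ and $\beta$ be related as in (\ref{phi}). Then $d\beta/dq=q^{-2}\log_2(1-q)$, and so
\begin{equation}
\theta_*\equiv\Phi'(\beta)=\frac{-1}{\log_2(1-q)},\qquad
\phi\equiv\Phi''(\beta)=\frac{(q\ln2)^2}{(1-q)\,|\ln(1-q)|^3}>0 .
\end{equation}
This verifies (\ref{K}). We have $0<\theta_*<1$ for $\beta<2$, and $\theta_*=1$ for $\beta=2$. Dividing (\ref{one}) by $q$ gives $\psi(\theta)+\beta\theta\le\Phi(\beta)$, with equality at $\theta_*$. Therefore
\begin{equation}
\psi(\theta_*)+\beta\theta_*=\Phi(\beta),\qquad\psi'(\theta_*)=-\beta,\qquad\psi''(\theta_*)=-1/\phi, \label{legendre}
\end{equation}
where the last identity follows by differentiating the second in $\beta$. As $\beta$ varies, $\theta_*$ takes every positive value, so $\psi$ is concave. Since $\psi(0)=1$ and $\psi(1)=0$, it follows that
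\begin{equation}
\psi(\theta)\ge1-\theta\quad(0\le\theta\le1),\qquad
\max_{0\le\theta\le1}\,[\psi(\theta)+\beta\theta]=C_\infty(\beta). \label{chord}
\end{equation}

\section{Entropy bounds for each round}\label{entropy}

In the next lemma, $a_t$ measures the tests made in round $t$ and $i_t$ the information gained. The number $z_t$ measures the people newly screened, and $w_t$ the screening capacity wasted.

\begin{lemma}\label{rounds}
Suppose a reliable family with $r$ rounds has finite cost. Then there are nonnegative numbers $a_t,i_t,z_t,w_t$, for $1\le t\le r$, with $\sum_ta_t$ at most that cost and with the following properties. Writing $I_t=\sum_{s\le t}i_s$, $Z_t=\sum_{s\le t}z_s$ and $w_0=0$,
\begin{enumerate}
\item[(a)] $I_r=\beta$ and $Z_r\le1$;
\item[(b)] $a_t\ge\theta\,i_t+\psi(\theta)(z_t+w_t)$ for all $0\le\theta\le1$;
\item[(c)] $I_t\le\beta Z_{t-1}$;
\item[(d)] $I_t\le\beta Z_{t-2}+4\beta w_{t-1}+4\sqrt{a_tw_t}$.
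\end{enumerate}
\end{lemma}

\begin{proof}
All entropies are in bits and are conditional on the strategy's coin tosses, which we treat as known from the start. Let $X$ be the vector of infection states. Let $T_t$ be the number of tests in round $t$, and $Y_t$ their results. We may assume $\lambda\le1/2$.

We follow an observer who knows more than the strategy. Start with $R_0=\emptyset$. Call a pool of round $t$ {\it live} if it contains no infected member of $R_{t-1}$. Let $R_t$ be the union of $R_{t-1}$ and all these live pools. After round $t$ the observer knows $G_t=(R_t,X_{R_t})$.

A pool which is not live is positive, and a live pool lies inside $R_t$. By induction, $G_t$ determines $G_{t-1}$, the results $Y_1,\dots,Y_t$, the pools of round $t+1$ and the set $R_{t+1}$. Each set is thus chosen before the states of its new members are read. So, given $G_t$, the people outside $R_t$ are still independently infected with probability $p$, and the chain rule gives
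\begin{equation}
H(G_t)=h(p)\av{|R_t|}. \label{HG}
\end{equation}
Let $\Lambda_t$ be the number of live pools in round $t$, and put $W_t=m\Lambda_t-|R_t\setminus R_{t-1}|\ge0$. Define
\begin{equation}
a_t=\frac mn\av{T_t},\quad i_t=\frac mnH(Y_t|Y_{<t}),\quad
z_t=\frac{\av{|R_t\setminus R_{t-1}|}}n,\quad w_t=\frac{\av{W_t}}n .
\end{equation}
Each of these lies between $0$ and $a_t$, so they all converge along some sequence $p\to0$. The limits are the numbers in the lemma.

(a) Clearly $Z_r\le1$. The average probability of misclassifying a person is $o(p)$. Fano's inequality and the concavity of $h$ give $H(X|Y_{\le r})\le n\,h(o(p))=o(nh(p))$. As the results are functions of $X$, we obtain $H(Y_{\le r})=(1-o(1))nh(p)$.

(b) Condition on $Y_{<t}$ and apply (\ref{one}) to each pool of round $t$, with $q$ its probability of being negative. Sum, take expectations and use the subadditivity of entropy. Given $G_{t-1}$, a live pool is negative with probability at least $1-\lambda$. Hence
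\begin{equation}
\av{T_t}\ge\theta H(Y_t|Y_{<t})+\psi(\theta)(1-\lambda)\av{\Lambda_t}. \label{pre}
\end{equation}
This gives (b), because $m\av{\Lambda_t}/n=z_t+w_t$.

(c) Given $G_{t-1}$, a pool of round $t$ is either certainly positive or positive with probability at most $\lambda$. So $H(Y_{\le t})\le H(G_{t-1})+h(\lambda)\av{T_t}$. Now use (\ref{HG}) and $h(\lambda)\to0$.

(d) For $t=1$ this follows from (c), so let $t\ge2$. Call the members of $R_{t-1}\setminus R_{t-2}$ {\it new}. The {\it private part} of a live pool of round $t-1$ consists of its new members who are in no other live pool of that round. Call it {\it large} if it has at least $m/2$ members. Let $B$ be the set of new people in no large private part. All these sets are determined by $G_{t-2}$.

We claim that $|B|\le4W_{t-1}$. Give each new person a unit weight, shared equally among their live pools. A live pool whose private part has size $b$ receives weight at most $b+(m-b)/2$. Thus $W_{t-1}\ge\sum(m-b)/2$, the sum being over live pools. The same pool contains at most $m-b$ members of $B$ if $b\ge m/2$, and at most $m\le2(m-b)$ otherwise. The claim follows.

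Let $G'$ consist of $G_{t-2}$, the states $X_B$, and one bit for each large private part, telling whether it contains an infection. Then
\begin{equation}
H(G')\le h(p)\av{|R_{t-2}|}+4h(p)\av{W_{t-1}}+h(\lambda)\av{T_{t-1}}. \label{HGp}
\end{equation}
Moreover, $G'$ determines $Y_{<t}$ and hence the pools of round $t$. Given $G'$, the states in $R_{t-2}\cup B$ are known. A person outside $R_{t-1}$ is infected with probability $p$. A member of a large private part is infected with probability at most $p/(1-e^{-\lambda/2})\le3/m$.

Consider a pool of round $t$. Let $\sigma m$ be the number of its members in $R_{t-1}$, and $q$ its probability of being negative given $G'$. Either it contains someone known to be infected, so that $q=0$, or $1-q\le\lambda+3\sigma$. In both cases
\begin{equation}
h(q)\le2\sqrt{q(1-q)}\le2\sqrt{\lambda+3q\sigma}.
\end{equation}
If the pool is negative then it is live, and it adds at most $m-\sigma m$ people to $R_t$. Summing over the pools of round $t$, we find $\av{\sum q\sigma}\le\av{W_t}/m$. The Cauchy--Schwarz inequality now gives
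\begin{equation}
H(Y_t|G')\le2\sqrt{\av{T_t}\big(\lambda\av{T_t}+3\av{W_t}/m\big)}. \label{HY}
\end{equation}
Finally, $H(Y_{\le t})\le H(G')+H(Y_t|G')$. Add (\ref{HGp}) and (\ref{HY}), multiply by $m/n$ and take the limit. Since $2\sqrt3<4$, we obtain (d).
\end{proof}

The same observer recovers the bound for unlimited rounds. If $R$ is the final set, then $h(p)\av{|R|}$ is at least the entropy of all the results. As in (a), this forces $\av{|R|}=(1-o(1))n$. Summing (\ref{pre}) over all rounds with one value of $\theta$, and using (\ref{chord}), shows that every reliable family costs at least $C_\infty(\beta)$.

\section{Lower bounds on the cost}\label{lower}

Take the numbers from Lemma~\ref{rounds} and put $C=\sum_ta_t$. Parts (a) and (c) force $Z_{r-1}=1$ and $z_r=0$. This is impossible for $r=1$, so $C_1=\infty$.

For $r\ge2$, choose any $0\le\theta_1\le\dots\le\theta_{r+1}\le1$. Use (b) with $\theta_t$ in round $t$, and sum by parts:
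\begin{equation}
C\ge\sum_{t=1}^r\psi(\theta_t)(z_t+w_t)+\beta\theta_{r+1}-\sum_{t=1}^r(\theta_{t+1}-\theta_t)I_t. \label{parts}
\end{equation}
Insert (c), drop the $w_t$, and collect the coefficient of each $z_s$. Since $\sum_{s<r}z_s=1$,
\begin{equation}
C\ge\min_{1\le s<r}\,[\psi(\theta_s)+\beta\theta_{s+1}]. \label{lagone}
\end{equation}
Let $\epsilon=1/(1+\beta+\dots+\beta^{r-2})$. Take $\theta_r=\theta_{r+1}=1$ and $1-\theta_s=\epsilon+\beta(1-\theta_{s+1})$ for $s<r$. This sequence is nondecreasing and has $\theta_1=0$. By (\ref{chord}) and (\ref{lagone}),
\begin{equation}
C_r(\beta)\ge\beta+\frac1{1+\beta+\dots+\beta^{r-2}} .
\end{equation}
For $r=2$ this completes the proof of Theorem~\ref{few}. For $\beta>2$ it is the lower bound in Theorem~\ref{many}. Also, $(\theta_1,\theta_2,\theta_3)=(0,\log_32,1)$ in (\ref{lagone}) gives $C_3(1)\ge1+\log_32>1.63$.

Now let $\beta\le2$. We may assume $C\le4$, as otherwise there is nothing to prove for large $r$. Put $w=\sum_tw_t$ and $\Delta=\max_t(\theta_{t+1}-\theta_t)$. Insert (d) into (\ref{parts}) in place of (c). Using $\psi(\theta_t)\ge1-\theta_{r+1}$ and $\sum_t\sqrt{a_tw_t}\le\sqrt{Cw}$, we obtain
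\begin{equation}
C\ge\min_{1\le s<r}\,[\psi(\theta_s)+\beta\theta_{s+2}]+(1-\theta_{r+1})w-4\Delta\big(\beta w+2\sqrt w\big). \label{lagtwo}
\end{equation}
We choose
\begin{equation}
\theta_t=\theta_*+\frac1r\,u\!\left(\frac t{r+1}\right),\qquad u(x)=4\beta\phi\,\omega\tan(\omega x-\alpha).
\end{equation}
If $\beta<2$, fix $0<\omega<\pi$ and $\alpha=\omega/2$. If $\beta=2$, fix $0<\omega<\alpha<\pi/2$, so that $u(1)<0$. In both cases $u$ is smooth and increasing on $[0,1]$. For large $r$, the $\theta_t$ lie in $[0,1]$, with $\Delta=O(r^{-2})$ and $1-\theta_{r+1}\ge c/r$ for a constant $c>0$. The terms involving $w$ in (\ref{lagtwo}) therefore total at least
\begin{equation}
\frac c{2r}\,w-O(r^{-2})\sqrt w\ \ge\ -O(r^{-3}).
\end{equation}
By (\ref{legendre}) and Taylor's theorem, uniformly in $s$ and with $x=s/(r+1)$,
\begin{equation}
\psi(\theta_s)+\beta\theta_{s+2}=\Phi(\beta)+\frac1{r^2}\left[2\beta u'(x)-\frac{u(x)^2}{2\phi}\right]+O(r^{-3}).
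\end{equation}
The bracket equals $8\beta^2\phi\,\omega^2$ for every $x$. Hence
\begin{equation}
\liminf_{r\to\infty}r^2\big(C_r(\beta)-C_\infty(\beta)\big)\ge8\beta^2\phi\,\omega^2 .
\end{equation}
Letting $\omega\to\pi$ gives $K(\beta)$ for $\beta<2$. Letting $\omega\to\pi/2$ gives $K(2)/4$ for $\beta=2$.

For each $\beta$ we have now shown that $C_r>C_\infty$ for all large $r$. Since $C_r$ is nonincreasing in $r$, this holds for every $r$.

\section{Slicing with passengers}\label{construction}

A {\it schedule} consists of batch sizes $z_1,\dots,z_J>0$, with sum at most one, and numbers $q_1,\dots,q_{J-1}\in(0,1)$. Writing $y_s=1-z_1-\dots-z_s$ and $a_s=\beta z_s/h(q_s)$, we require
\begin{equation}
z_{s+1}/q_s\le\min(a_s,y_s)\qquad(1\le s<J). \label{feasible}
\end{equation}
The left side is the fraction of the population to be carried by the slices of batch $s$. The two conditions say that there is room for these passengers and that enough unscreened people remain.

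\begin{lemma}\label{build}
For every schedule,
\begin{equation}
C^0_{2J+5}(\beta)\le z_1+\sum_{s<J}a_s+y_J+\beta(z_J+y_J). \label{cost}
\end{equation}
\end{lemma}

Three ingredients of the proof are standard: returning masked samples to the untested population~\cite{SG,Csoka}, recognizing a single infection by labels of constant weight~\cite{Saffron,Mutesa}, and finishing with random pools followed by individual tests~\cite{MT}.

\begin{proof}
Let $M=\lceil\ell^{1/3}\rceil$ and $N=\lfloor m/(M+1)\rfloor$. Take $n$ to be a multiple of $N$ and divide the population into {\it cells} of $N$ people. A cell is positive if it contains an infection. Initially all cells are in the {\it stock}. Unless stated otherwise, $o(1)$ refers to letting $n\to\infty$ and then $p\to0$, with the schedule fixed. By (\ref{scale}), $M^2\lambda\to0$, and clearly $MN\sim m$.

{\bf The first batch.} Remove a fraction $z_1$ of the cells from the stock and test them in pools of $M$ cells. In the second round, test separately each cell of each positive pool. The cost is at most $(z_1+o(1))(1+M\lambda)=z_1+o(1)$. The positive cells form batch $1$.

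{\bf From batch $s$ to batch $s+1$.} This takes two rounds. Put
\begin{equation}
v=\lfloor(1-q_s)M\rfloor,\qquad L=\binom Mv,\qquad D=\lceil\log_LN\rceil .
\end{equation}
Since $\log_2L\sim Mh(q_s)=o(\ell)$ and $\log_2N\sim\ell$, we have $DM\sim\ell/h(q_s)$. Each cell of batch $s$ is a host, and its members are placed at distinct points of a $D$-dimensional hypercube of side $L$. In each direction, label the $L$ slices by the $v$-element subsets of $\{1,\dots,M\}$. Form $M$ pools, the $i$'th being the union of the slices whose labels contain $i$.

To {\it load} a host, add $M$ stock cells to each of its $DM$ pools, using no cell twice in the round. The pools then have at most $(M+1)N\le m$ members. Load as many hosts as the stock permits, subject to carrying at most $nz_{s+1}/q_s$ people. In the first round, test the pools of all hosts, loaded or not.

Call a direction {\it clean} if exactly $v$ of its pools are positive. In the second round, for each direction which is not clean, retest its $M$ pools without passengers and test each of its passenger cells separately.

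An infected member of the host makes $v$ pools positive in every direction. So, in a clean direction, the host alone accounts for all the positive pools. After the second round we therefore know, in every direction, which pools contain an infected member of the host. If there are $v$ in each direction, the host has exactly one infected member, whose coordinates are known. Otherwise it has at least two, and we set the host aside.

Passenger cells in positive pools of clean directions return to the stock. Every other passenger cell is now known to be negative or positive. The positive ones form batch $s+1$.

{\bf Independence.} Given the results so far, the cells of the stock and of the current batch are mutually independent. Stock cells have their original distribution, and batch cells are conditioned only on being positive. This is clear for batch $1$. For the inductive step, recall that each host is already known to be positive. The outcome of a clean direction is then equivalent to the statement that $M-v$ specified pools are negative, which does not involve the returned cells. The outcome of any other direction is equivalent to a statement about the host, together with the status of each passenger cell. The property is therefore preserved.

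{\bf Counting tests.} A host is multiply infected with probability $O(Np)=O(\lambda)$. The passengers in one direction include an infected person with probability at most $M\lambda$. Thus a direction fails to be clean with probability $O(M\lambda)$, and it then needs at most $M+M^2$ further tests. The expected number of tests in the second round is a fraction $O(M^2\lambda)=o(1)$ of the number in the first.

A loaded direction carries $M^2$ cells, of which $(q_s+o(1))M^2$ leave the stock on average. Let $\rho=1-(1-p)^N\sim Np$. The expected number of positive cells among those carried is $\rho M^2$. By the independence property, the expected number among those returned is $\rho$ times the expected number returned. Subtracting, the direction contributes $\rho(q_s+o(1))M^2$ cells to the next batch on average.

At fixed $p$, the hosts make bounded, conditionally independent contributions to all these counts. The law of large numbers therefore applies as $n\to\infty$, and expectations converge too. Suppose that batch $s$ has $(z_s+o(1))np$ cells and that the stock holds $(y_s+o(1))n$ people, as is true for $s=1$. The number of pools in the first round is then
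\begin{equation}
(z_s+o(1))\,np\,DM=(a_s+o(1))\,n/m .
\end{equation}
By (\ref{feasible}), they carry $(z_{s+1}/q_s+o(1))n$ people. Hence $(z_{s+1}+o(1))n$ people leave the stock, and batch $s+1$ has $(z_{s+1}+o(1))np$ cells. This completes the induction, and shows that step $s$ costs $a_s+o(1)$.

{\bf The last batch.} Screen the remaining stock in two rounds, as for the first batch, and add its positive cells to batch $J$. Slice all these cells in one round, with $q=1/2$ and no passengers. Again set aside those with several infected members. The cost is $y_J+\beta(z_J+y_J)+o(1)$. We have used $2J+3$ rounds, and everyone not set aside is classified with certainty.

{\bf The cells set aside.} Let $k=\lceil2nNp^2\rceil$. The number of infected people who share a cell with another infected person has mean at most $nNp^2$. It is a sum of independent contributions from the cells, so it is at most $k$ with probability tending to one as $n\to\infty$. In that event at most $kN$ people are set aside.

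If more than $kN$ people are set aside, test them individually. Otherwise take $\lceil\log_2N\rceil$ independent random partitions of them into $2k$ pools of nearly equal size, and test all these pools in one round. Each has at most $N$ members. In a final round, test individually everyone set aside who was in none of the negative pools of these partitions. No mistake is possible.

Two given people share a pool of one partition with probability at most $1/(2k)$. So, when at most $k$ are infected, a healthy person needs an individual test with probability at most $2^{-\log_2N}=1/N$. The expected number of tests in these two rounds is then $O(k\ell)=o(n/m)$. The exceptional event adds at most $n$ tests, with a probability which vanishes as $n\to\infty$ at fixed $p$. This proves (\ref{cost}).
\end{proof}

\section{Choosing the batch sizes}\label{batches}

It remains to find schedules which match Appendix~\ref{lower}. Each depends on a large integer $j$. Given $r$, we take the largest $j$ for which $2J+5\le r$.

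{\bf The case $\beta>2$.} Let $J=2j$ and $q_s=1/2$ throughout. Take $z_s=c(\beta/2)^{s-j}$ for $s\le j$, followed by
\begin{equation}
z_s=c\,2^{j-s}\quad(j\le s\le J),\qquad y_J=z_J. \label{tail}
\end{equation}
Here $c\le1$ is fixed by $\sum_sz_s+y_J=1$. We always have $2z_{s+1}\le\beta z_s=a_s$. For $j\le s<J$ we have $y_s=z_s=2z_{s+1}$, and for $s<j$ we have $y_s\ge z_j+y_j=2c\ge2z_{s+1}$. So (\ref{feasible}) holds, and (\ref{cost}) gives
\begin{equation}
C^0_{4j+5}(\beta)\le\beta+z_1+y_J\le\beta+(2/\beta)^{j-1}+2^{-j}.
\end{equation}

{\bf The sine profile.} In the other two cases we take $z_s=c\sin^2(s\eta)$ for $s\le j$. Here $c\sim2/j$, and $\eta$ is either $\pi/(j+1)$ or $\pi/(2j)$. For $s<j$, define $q_s$ by $h(q_s)/q_s=\beta z_s/z_{s+1}$. Then
\begin{equation}
a_s=\frac{z_{s+1}}{q_s}=z_{s+1}\,\Phi\big(\beta(1-\delta_s)\big),\qquad\delta_s=1-\frac{z_s}{z_{s+1}},
\end{equation}
so the first condition in (\ref{feasible}) holds with equality. Consecutive sines differ by a factor of at most two. The argument of $\Phi$ therefore stays in $[\beta/4,4\beta]$. Also,
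\begin{equation}
\delta_s=\frac{\sin\eta}{\sin((s+1)\eta)}\left[\cos(s\eta)+\cos((s+1)\eta)\,\frac{\sin(s\eta)}{\sin((s+1)\eta)}\right].
\end{equation}
The bracket is at most $3$ in absolute value. It equals $2\cos(s\eta)+o(1)$ when $s\eta$ is bounded away from $0$ and $\pi$. Since $\cos^2$ has mean $1/2$ on both $[0,\pi]$ and $[0,\pi/2]$,
\begin{equation}
\sum_{s<j}z_{s+1}\delta_s^2=(4+o(1))\,\eta^2,\qquad\sum_{s<j}z_{s+1}|\delta_s|^3=O(j^{-3}\ln j).
\end{equation}
Taylor's theorem now gives
\begin{equation}
\sum_{s<j}a_s=\Phi(\beta)\sum_{s=2}^jz_s-\beta\,\Phi'(\beta)(z_j-z_1)+(2\beta^2\phi+o(1))\,\eta^2. \label{taylor}
\end{equation}

{\bf The case $\beta<2$.} Take $J=j$ and $\eta=\pi/(j+1)$. Fix $c$ by leaving a reserve $y_J=j^{-5/2}$. We must check that $a_s\le y_s$. Let $A\ge\Phi(4\beta)$ be a fixed integer, so that $a_s\le Az_{s+1}$. If $Az_{s+1}\le y_J$, we are done. Otherwise, since $z_{s+1}=c\sin^2((j-s)\eta)$, the number $j-s$ is at least a constant times $j^{1/4}$. For large $j$ and $0\le i<2A$, the concavity of the sine then gives
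\begin{equation}
z_{s+1+i}\ge\left(1-\frac i{j-s}\right)^2z_{s+1}\ge\frac{z_{s+1}}2 .
\end{equation}
These $2A$ batches are all counted in $y_s$, so $y_s\ge Az_{s+1}$, as required.

Here $z_1=z_j=O(j^{-3})$, and $\eta\sim2\pi/r$. By (\ref{cost}) and (\ref{taylor}),
\begin{equation}
C_r^0(\beta)\le\Phi(\beta)+(2\beta^2\phi+o(1))\,\eta^2=C_\infty(\beta)+\frac{K(\beta)+o(1)}{r^2}.
\end{equation}

{\bf The case $\beta=2$.} Take $\eta=\pi/(2j)$, so that the batches rise to $z_j=c$. Continue with (\ref{tail}), using $q_s=1/2$ for $s\ge j$ and $J=j+\lceil2\log_2j\rceil$. Normalization again gives $c\sim2/j$. For $s\ge j$, condition (\ref{feasible}) holds as before. For $s<j$ we have $z_s\le z_{s+1}$, hence $q_s\ge1/2$ and $z_{s+1}/q_s\le2c\le y_s$.

Since $\Phi(2)=2$ and $\Phi'(2)=1$, the first two terms of (\ref{taylor}) sum to $2\sum_{s<j}z_s$. For $s\ge j$ we have $a_s=2z_s$. Also $z_1+y_J=O(j^{-3})$, and now $\eta\sim\pi/r$. Therefore
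\begin{equation}
C_r^0(2)\le2+z_1+y_J+(8\phi+o(1))\,\eta^2=C_\infty(2)+\frac{K(2)/4+o(1)}{r^2}.
\end{equation}

Since $C_r\le C_r^0$, these three upper bounds and the lower bounds of Appendix~\ref{lower} prove Theorem~\ref{many} for both quantities.

\end{document}
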